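# Choice of coordinates in randomised block-coordinate online learning over networks: Gaussian width and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Randomised block-coordinate methods let each agent of a network compute only a random subset of its partial derivatives. This paper asks how far their regret can be reduced by changing the orthonormal basis once, before learning starts. The losses are convex and Lipschitz, the adversary sees the basis and all past samples, and local computation and message size are unrestricted. For a constraint set in $\mathbb R^d$, let $\delta$ be the squared ratio of its Gaussian width to its diameter. For sufficiently long horizons, the number of partial derivatives that a well-connected network needs per round to retain the order of the full-gradient regret is $\Theta(\delta+\log d)$ in a random basis, and $\Omega(\delta)$ in every basis. A basis adapted to the set needs only $O(\delta\log(2+\delta^{-1}\log d))$. The bound $O(\delta)$ is false in general: there are sets with $\delta=O(1)$ on which every basis needs $\Omega(\log\log\log d)$ partial derivatives.

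## 1 Introduction

In distributed online learning, agents minimise a changing sum of local losses while communicating only with their neighbours. In high dimension, both projections and gradients are costly. Zhang et al. [1] avoided projections by using Frank-Wolfe steps. Li et al. [2] then proposed that agent $i$ compute each partial derivative only with probability $p_i$. For convex Lipschitz losses, their analysis ends with a regret bound of order $\sqrt T$ whose constant depends on these probabilities.

Existing lower bounds suggest that such sampling is expensive. Acharya et al. [3] showed that reading one coordinate per step costs a factor $\sqrt d$ on the worst set of a given diameter. Yang et al. [4] proved a related bound on the cube for compressed communication, and Wan et al. [5] quantified the cost of the network.

However, the method of [2] treats the constraint set and the coordinates separately. Linear optimisation over the set does not depend on the basis, whereas sampling does. The basis is therefore a free design parameter. The closest earlier work is that of Kasiviswanathan [6], who showed that constrained stochastic gradient descent tolerates random projections of its gradients, in a dimension governed by the Gaussian width. Those projections are redrawn as the method runs. A fixed basis is harder to analyse, because the adversary can inspect it and concentrate adaptively on its worst vectors. To our knowledge, the best regret attainable with a fixed basis has not been determined.

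We consider convex Lipschitz losses and an adaptive adversary, with no limit on local computation or message size. All lower bounds require a sufficiently long horizon. The contributions are as follows:

- For every compact convex set and every connected network, we find the minimax regret in a random basis up to universal constants. No basis is better by more than a constant factor when $\delta\ge\log d$.
- For every set, we construct a basis whose sampling requirement is within a factor $O(\log\log d)$ of the lower bound $\delta$.
- We construct sets on which every basis exceeds that lower bound by a factor $\Omega(\log\log\log d)$.

Section 2 fixes notation, and Section 3 gives the model and an algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The norm $\|\cdot\|$ is Euclidean, $e_k$ are the standard basis vectors, and $\epsilon_t$ are independent fair signs. For a bounded set $B$, put
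$$h_B(y)=\sup_{x\in B}\langle x,y\rangle,\qquad \|B\|_\infty=\sup_{x\in B}\|x\|_\infty .$$
The constraint set is $K\subset\mathbb R^d$, and $D$ is its diameter.

### 2.2 Graph

The $n$ agents are the vertices of an undirected graph. Let $\tau$ be the larger of $1$ and the graph diameter. Neighbours exchange messages once, at the end of each round.

### 2.3 Regret

Agent $j$ has loss $f_{t,j}$ in round $t$, and $f_t=\frac1n\sum_jf_{t,j}$. The regret of agent $i$ is
$$R_i=\mathbb E\Big[\sum_{t=1}^Tf_t(x_i(t))-\min_{x\in K}\sum_{t=1}^Tf_t(x)\Big].$$

### 2.4 Definitions

**Definition 1:** The Gaussian width of $B$ is $w(B)=\mathbb Eh_B(g)$, where $g$ is standard Gaussian. We write $\delta=w(K)^2/D^2$. Since $K$ contains a segment of length $D$, we have $\delta\ge1/(2\pi)$.

**Definition 2:** A *strategy* chooses indices $k_t\in\{1,\dots,d\}$ as functions of $\epsilon_1,\dots,\epsilon_{t-1}$. For bounded $B\subset\mathbb R^d$, let
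$$V_m(B)=\max_{\text{strategies}}\mathbb Eh_B\Big(\sum_{t=1}^m\epsilon_te_{k_t}\Big),\qquad \kappa(B)=\frac{V_d(B)}{\sqrt d}.$$

This is a sequential Rademacher complexity [7]. The functional $\kappa$ is monotone, positively homogeneous and subadditive under Minkowski sums. It is unchanged by translation and by taking the closed convex hull, and it is at most $1$ on the unit ball. In particular, $\kappa(AB)$ is a convex function of the matrix $A$.

We use three published facts.

**Fact 1** (Poincaré and Sudakov inequalities [8]): A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. A set of $N$ points at mutual distances at least $a$ has Gaussian width at least $ca\sqrt{\log N}$.

The variance bound implies
$$w\Big(\bigcup_\ell B_\ell\Big)\le\sup_\ell w(B_\ell)+\sum_\ell\sup_{x\in B_\ell}\|x\|.\tag{1}$$

**Fact 2** (majorising measure theorem [9]): A bounded set $B$ has subsets $B_i$, $i\ge0$, with $|B_i|\le2^{2^i}$ and
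$$\sup_{x\in B}\sum_i2^{i/2}\operatorname{dist}(x,B_i)\le Cw(B).$$

**Fact 3** (transport inequality [10]): Let the random vector $\xi$ have finite relative entropy with respect to the standard Gaussian law $\gamma$. There is a standard Gaussian vector $z$, with $z_i$ a function of $\xi_1,\dots,\xi_i$, such that for every $j$
$$\mathbb E\sum_{i\le j}(\xi_i-z_i)^2\le2\,\mathrm{KL}\big(\operatorname{law}(\xi_1,\dots,\xi_j)\,\|\,\gamma\big).$$

Here $z$ is obtained by monotone rearrangement of the successive conditional laws. The bound is Talagrand's one-dimensional inequality, summed by the chain rule.

## 3 Problem description and algorithm design

An orthogonal matrix $U$ is fixed and made public. In round $t$, each agent chooses $x_i(t)\in K$, and the adversary then chooses the losses. Agent $i$ observes
$$W_i(t)\quad\text{and}\quad W_i(t)\,U\nabla f_{t,i}(x_i(t)),$$
where $W_i(t)$ is diagonal with Bernoulli$(p_i)$ entries and $0<p_i\le1$. The sampling rule of [2] is the case $U=I$. Define
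$$\sigma^2=\frac1{n^2}\sum_{i=1}^n\frac1{p_i},\qquad q=\frac d{\sigma^2}.$$
If all $p_i$ equal $p$, then $q=npd$ is the expected number of partial derivatives computed by the network per round.

Let $\mathcal R(U)$ be the infimum over randomised algorithms of the supremum over adversaries of $\max_iR_i$. Working in the basis $U$ is equivalent to working in the standard basis with the set $UK$. We therefore describe the algorithm for $U=I$, translating so that $0\in K$.

Take the function $\phi$ of Lemma 1 below, with $B=K$ and $m=d$, and set
$$\Phi(y)=\min_z\Big\{\phi(y-z)+\frac\alpha2\|z\|^2\Big\},\qquad \alpha=\frac D{L\sqrt{\tau T}},\quad\beta=\frac{\kappa(K)}{L\sigma\sqrt T}.$$
Here $L$ bounds the subgradient norms.

**Algorithm 1.** Put $S_t=0$ for $t\le0$. In round $t$, each agent performs three steps.

1. *Decision step:* play $x(t)=\nabla\Phi(S_{t-\tau})$.
2. *Sampling step:* compute $W_i(t)\nabla f_{t,i}(x(t))/p_i$.
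3. *Aggregating step:* forward all new vectors to the neighbours. Before round $t+\tau$, every agent then knows
$$S_t=S_{t-1}-\frac1n\sum_iW_i(t)\nabla f_{t,i}(x(t))/p_i .$$

This is a form of delayed dual averaging. It shows what the sampled information permits, and we do not claim that it is efficient or projection-free. Accessing the set only through a bounded number of linear optimisations per round is a separate obstacle, studied in [11].

## 4 Assumptions and results

**Assumption 1:** The graph is connected, and $K$ is compact and convex with $D>0$.

**Assumption 2:** The entries of the matrices $W_i(t)$ are mutually independent and independent of everything chosen before them. The adversary may randomise and may use $U$ and the whole history, including past samples.

**Assumption 3:** The losses are convex, and their subgradients have norm at most $L$.

**Assumption 4** (used only for lower bounds): $T\ge\max\{\tau,\ d\lceil1/\min_ip_i\rceil\}$.

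**Theorem 1:** Under Assumptions 1–4, every orthogonal $U$ satisfies
$$\mathcal R(U)\ge cLD\sqrt{T\Big(\tau+\frac\delta q\Big)}.$$
A Haar-distributed $U$ satisfies, with probability at least $0.9$,
$$\mathcal R(U)\asymp LD\sqrt{T\Big(\tau+\frac{\delta+\log 2d}q\Big)}.$$

When $\tau$ is bounded, the numerator over $q$ is the number of partial derivatives per round at which sampling ceases to affect the order of the regret. For small $\delta$, this number can be reduced by adapting the basis to $K$.

**Theorem 2:** Under Assumptions 1–3, there is an orthogonal $U$, depending only on $K$, such that
$$\mathcal R(U)\le CLD\sqrt{T\Big(\tau+\frac{\delta\log(2+\delta^{-1}\log d)}q\Big)}.$$

The additional logarithm cannot be replaced by a constant.

**Theorem 3:** For every sufficiently large $d$, there is a compact convex $K\subset\mathbb R^d$ with $\delta\le C$ such that, under Assumptions 1–4, every orthogonal $U$ satisfies
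$$\mathcal R(U)\ge cLD\sqrt{T\Big(\tau+\frac{\log\log\log d}q\Big)}.$$

## 5 Performance analysis

Lemmas 1 and 2 reduce the theorems to estimates of $\kappa(UK)$. They adapt established techniques: martingale potentials [12, 13], and lower bounds that hold a loss fixed until it can be observed [4, 5]. The main new step is Lemma 5.

**Lemma 1:** Let $B\subset\mathbb R^d$ be bounded, $m\ge d$, $\kappa_m=V_m(B)/\sqrt m$ and $\beta>0$. There is a convex function $\phi$ with
$$h_B\le\phi\le h_B+4\kappa_m^2/\beta,\qquad\partial_k^2\phi\le\beta\quad(1\le k\le d).$$
Consequently, every finite sequence of martingale differences $\xi_t$ and predictable indices $k_t$ satisfies
$$\mathbb Eh_B\Big(\sum_t\xi_te_{k_t}\Big)\le3\kappa_m\Big(\mathbb E\sum_t\xi_t^2\Big)^{1/2}.\tag{2}$$
In particular, for all $r\ge1$,
$$\kappa(B)\le3\kappa_m,\qquad V_r(B)\le3\kappa(B)\sqrt r,\qquad w(B)\le3\kappa(B)\sqrt d.\tag{3}$$

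*Proof:* The case of a single point is trivial. Otherwise let $\eta=V_m/m>0$ and
$$\phi_0(y)=\sup\mathbb E\Big[h_B\Big(y+\sum_{t\le N}\epsilon_te_{k_t}\Big)-\eta N\Big],$$
where the supremum is over strategies and bounded stopping times $N$. This function is convex.

Extend a stopped walk to the next multiple of $m$ and split it into blocks of length $m$. By Jensen's inequality and subadditivity, the expected value of $h_B$ at the stopped walk is at most $V_m\mathbb E\lceil N/m\rceil$. Hence $h_B\le\phi_0\le h_B+V_m$. Prefixing one step to a strategy gives
$$\phi_0(y+e_k)+\phi_0(y-e_k)-2\phi_0(y)\le2\eta.\tag{4}$$

Let $\phi_1(y)=\mathbb E\phi_0(y+\zeta)$, where the coordinates of $\zeta$ are independent with density $(1-|s|)_+$. Then $\partial_k^2\phi_1$ is an average of the second differences in (4), so it is at most $2\eta$. Replacing each $\zeta_k$ by a fair sign can only increase the expectation. By (4),
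$$h_B\le\phi_1\le\phi_0+\eta d\le h_B+2V_m.$$
Take $\phi(y)=\phi_1(ay)/a$ with $a=\beta/(2\eta)$.

Iterating the second-derivative bound shows that the left side of (2) is at most $4\kappa_m^2/\beta+\frac\beta2\mathbb E\sum\xi_t^2$. Optimising $\beta$ proves (2). Sign increments and Gaussian increments give (3). □

**Lemma 2:** Under Assumptions 1–4,
$$\mathcal R(U)\asymp L\sqrt T\big(D\sqrt\tau+\sigma\kappa(UK)\big).$$
The upper bound does not need Assumption 4.

*Proof:* Take $U=I$ and $0\in K$, and write $h=h_K$ and $\kappa=\kappa(K)$.

*Upper bound.* The function $\Phi$ is convex and $\alpha$-smooth, with
$$h-D^2/(2\alpha)\le\Phi\le h+4\kappa^2/\beta.$$
The last inequality forces $\nabla\Phi\in K$. Moreover, $\Phi(y)-\beta y_k^2/2$ is concave in $y_k$, being an infimum of such functions.

Let $b_t=-\frac1n\sum_i\nabla f_{t,i}(x(t))$. Given everything preceding the samples of round $t$, the vector $S_t-S_{t-1}-b_t$ is a sum of independent centred multiples of basis vectors. Their total variance is at most $L^2\sigma^2$. Adding them one at a time bounds the conditional mean of $\Phi(S_t)$ by
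$$\Phi(S_{t-1})+\langle\nabla\Phi(S_{t-1}),b_t\rangle+v,\qquad v=L^2(\alpha+\beta\sigma^2)/2.\tag{5}$$

Fix $t$, and let $a_j$ be the expected Bregman divergence of $\Phi$ at $S_{t-\tau+j}$ from the base point $S_{t-\tau}$. The squared distance between two gradients of $\Phi$ is at most $2\alpha$ times the divergence. Thus (5) gives
$$a_{j+1}\le a_j+L\sqrt{2\alpha a_j}+v\le(1+1/\tau)a_j+v',\qquad v'=v+\alpha\tau L^2/2.$$
Since $a_0=0$, we obtain $a_{\tau-1}\le2\tau v'$. Therefore
$$\mathbb E\langle\nabla\Phi(S_{t-1})-x(t),b_t\rangle\le2v'+\alpha\tau L^2/2.$$
Summing (5) yields
$$\mathbb E\Phi(S_T)\le\Phi(0)+\mathbb E\sum_t\langle x(t),b_t\rangle+3Tv'.$$
By subadditivity and (2), $\mathbb Eh(\sum_tb_t)\le\mathbb Eh(S_T)+3\kappa L\sigma\sqrt T$. Convexity of the losses now gives
$$R_i\le\frac{D^2}{2\alpha}+\frac{4\kappa^2}\beta+3Tv'+3\kappa L\sigma\sqrt T,$$
which has the stated order.

*Sampling lower bound.* Use $m=\lfloor T/b\rfloor\ge d$ epochs of length $b=\lceil1/\min_ip_i\rceil$, followed by zero losses. In epoch $j$, set
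$$f_{t,i}(x)=-Ls_i(t)x_{k_j}.$$
The fair sign $s_i(t)$ is redrawn at the start of each epoch, and after each round in which agent $i$ samples coordinate $k_j$. The index $k_j$ depends only on earlier epochs. The current signs are independent of all past observations, so every decision has expected loss zero.

Within an epoch, put $\rho=1-p_i$. Then $\mathbb Es_i(t)s_i(t')=\rho^{|t-t'|}$, whence
$$\mathbb E\Big(\sum_ts_i(t)\Big)^2\ge\sum_{t=1}^b\frac{1-\rho^t}{p_i}\ge\frac1{p_i}\int_0^b(1-e^{-p_it})\,dt\ge\frac b{ep_i}.$$
The mixed fourth moment at ordered times is $\rho^{t_2-t_1}\rho^{t_4-t_3}$, which is one term of the Gaussian pairing formula. Using also independence between agents, the epoch sum $\xi_j=\frac Ln\sum_{t,i}s_i(t)$ satisfies $\mathbb E\xi_j^4\le3(\mathbb E\xi_j^2)^2$. Hölder's inequality gives $\mathbb E|\xi_j|\ge L\sigma\sqrt b/3$.

The $\xi_j$ are independent, symmetric and identically distributed. Write $\xi_j=\epsilon_j|\xi_j|$, using a fair coin when $\xi_j=0$, and choose $k_j$ by an optimal strategy for $V_m(K)$. By Jensen's inequality and (3),
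$$R_i=\mathbb Eh\Big(\sum_j\xi_je_{k_j}\Big)\ge\mathbb E|\xi_1|\,V_m(K)\ge cL\sigma\kappa\sqrt T.$$

*Network lower bound.* Now let $b=\lceil\tau/2\rceil$. One endpoint $i$ of a graph diameter has at least $n/2$ agents $j$ with $\max\{1,\operatorname{dist}(i,j)\}\ge b$. Let $\theta$ be a unit vector along a diameter of $K$. In each epoch of length $b$, give these agents the loss $\pm L\langle\theta,x\rangle$ with a fresh common sign. All other losses are zero.

Agent $i$ cannot use the sign during its epoch, so its expected loss is zero. Hence
$$R_i\ge\frac{LbD}4\,\mathbb E\Big|\sum_{j\le T/b}\epsilon_j\Big|\ge cLD\sqrt{\tau T}.$$
Taking the larger of the two lower bounds finishes the proof. □

The next lemma will allow us to combine several sets.

**Lemma 3:** Fix a strategy and let $M=d^{-1/2}\sum_{t\le d}\epsilon_te_{k_t}$. For bounded $B$, there is a centred random variable $\eta_B$ with
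$$h_B(M)\le\kappa(B)+\eta_B,\qquad\mathbb E\eta_B^2\le\|B\|_\infty^2.$$
Consequently,
$$\kappa\Big(\bigcup_\ell B_\ell\Big)\le\sup_\ell\kappa(B_\ell)+\sum_\ell\|B_\ell\|_\infty,\tag{6}$$
and $\mathbb Eh_B(M)^2\le C\kappa(B)^2$ whenever $0\in B$.

*Proof:* Put $v_d=h_B$ and $v_{t-1}(y)=\max_k\mathbb Ev_t(y+\epsilon_te_k/\sqrt d)$. Then $v_0(0)=\kappa(B)$, and each $v_t$ is $\|B\|_\infty$-Lipschitz for the $\ell_1$ norm. The partial sums $M_t$ therefore satisfy
$$v_t(M_t)\le v_{t-1}(M_{t-1})+\epsilon_ta_t,$$
with $a_t$ predictable and $|a_t|\le\|B\|_\infty/\sqrt d$. Take $\eta_B=\sum_t\epsilon_ta_t$. Bounding $\sup_\ell\eta_{B_\ell}$ by $\sum_\ell|\eta_{B_\ell}|$ gives (6). If $0\in B$, then $h_B\ge0$ and $\|B\|_\infty\le2V_1(B)\le6\kappa(B)$, which gives the last claim. □

In Lemmas 4–6, $G$ is a $d\times d'$ matrix with independent standard Gaussian rows $g_k$, and $\lambda=\log(8d)>2$. We first show that rows selected after inspecting $G$ are close to independent Gaussian vectors. Controlling selection bias by entropy is an idea also used in [14].

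**Lemma 4:** Let $k(1),\dots,k(N)$ be a random list of distinct row indices, depending arbitrarily on $G$ and other randomness. Let $\Omega$ be an event of positive probability. Conditionally on $\Omega$, there are independent standard Gaussian vectors $z_1,\dots,z_d$ with the following properties:

(i) For $r\le N$, the vector $z_r$ is a fixed function of $g_{k(1)},\dots,g_{k(r)}$.

(ii) For all constants $\omega_1\ge\omega_2\ge\dots\ge0$,
$$\mathbb E\Big[\sum_{r\le N}\omega_r\|g_{k(r)}-z_r\|^2\,\Big|\,\Omega\Big]\le2\omega_1\log\frac1{\mathbb P(\Omega)}+2\lambda\,\mathbb E\Big[\sum_{r\le N+1}\omega_r\,\Big|\,\Omega\Big].$$

*Proof:* Pad the selected rows with fresh Gaussian vectors to obtain $\xi_1,\dots,\xi_d$. Fix $R\le d$, and let $\Lambda$ be the list truncated after $R$ entries. A fixed list, padded in this way, produces a standard Gaussian array. Thus, conditionally on $\Omega\cap\{\Lambda=l\}$, the array $\xi_{\le R}$ has density at most $1/\mathbb P(\Omega,\Lambda=l)$ relative to $\gamma$. By convexity of relative entropy,
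$$\mathrm{KL}\big(\operatorname{law}(\xi_{\le R}\mid\Omega)\,\|\,\gamma\big)\le\log\frac1{\mathbb P(\Omega)}+H(\Lambda\mid\Omega),$$
where $H$ is Shannon entropy.

With a stop symbol, $\Lambda$ has a prefix code of length $\min\{R,N+1\}$ over $d+1$ symbols. Hence $H(\Lambda\mid\Omega)\le\lambda\mathbb E[\min\{R,N+1\}\mid\Omega]$. Fact 3 gives (i), and gives (ii) for the weights $\omega_r=\mathbf 1\{r\le R\}$. Non-negative combinations of these weights give the general case. □

**Lemma 5:** Let $u\ge\lambda$, and let $A$ be a set of at most $e^u$ vectors of norm at most $1$. Then
$$\mathbb E\kappa(GA)\le C\sqrt u.$$

The difficulty is that a strategy can reuse the rows with the largest coupling errors. We therefore couple a row as soon as its *predicted* total use crosses a threshold, which may happen before the row is ever used.

*Proof:* For each $G$, take the first optimal strategy in a fixed enumeration. Put $Y=d^{-1/2}\sum_{t\le d}\epsilon_tg_{k_t}$, so that $\mathbb E\kappa(GA)=\mathbb Eh_A(Y)$. Let $\mathcal F_t$ be generated by $G,\epsilon_1,\dots,\epsilon_t$. Define the load and the predicted load of row $k$ by
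$$l_k(t)=\frac{\#\{t'\le t:k_{t'}=k\}}d,\qquad s_k(t)=\mathbb E[l_k(d)\mid\mathcal F_t].$$
Then $\sum_ks_k(t)=1$. Also $s_k(t)\le2s_k(t-1)$, because $s_k(t-1)$ is the average of the two non-negative possible values of $s_k(t)$.

*Step 1: lists.* Announce row $k$ at the first time $t_k\ge0$, if any, at which $s_k(t_k)>1/u$. List $0$ contains the announced rows in order of $t_k$. Ties are broken by decreasing $s_k(t_k)$ and then by index. By the maximal inequality for non-negative martingales, its length satisfies $\mathbb EN_0\le u$.

Step $t$ has level $0$ if $k_t$ was announced by time $t-1$. Otherwise $l_{k_t}(t)\le s_{k_t}(t-1)\le1/u$, since the loads at time $t$ are $\mathcal F_{t-1}$-measurable. In this case step $t$ has the level $j\ge1$ for which
$$r_j<l_{k_t}(t)\le2r_j,\qquad r_j=2^{-j}/u.$$
List $j$ contains the rows having a step of level $j$, in order of their first such step. Let $N_j$ be its length. For each row $k$, the numbers $r_j$ below $l_k(d)$ sum to at most $2l_k(d)$. Therefore
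$$\sum_{j\ge1}r_jN_j\le2.\tag{7}$$

*Step 2: coupling.* Let $\Pi$ be the sequence of integers $\lceil us_k(0)\rceil$ for the rows announced at time $0$, in list order. Its entries are non-increasing, are at least $2$, and sum to at most $2u$. It takes at most $4^u$ values, so $H(\Pi)\le2u$.

Apply Lemma 4 to list $0$ conditionally on each value of $\Pi$, and to every other list unconditionally. For each $j$, this gives an independent standard Gaussian sequence $(z_{j,r})_r$. No independence between different lists is needed.

If step $t$ has level $j$ and $k_t$ is entry $r$ of list $j$, put $\tilde g_t=z_{j,r}$. By Lemma 4(i), this vector is $\mathcal F_{t-1}$-measurable. Thus $Z=d^{-1/2}\sum_t\epsilon_t\tilde g_t$ satisfies
$$\mathbb E\|Y-Z\|^2=\frac1d\,\mathbb E\sum_t\|g_{k_t}-\tilde g_t\|^2.\tag{8}$$

*Step 3: coupling error.* A row has at most $2r_jd$ steps of level $j\ge1$. By Lemma 4 and (7), these levels contribute to (8) at most
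$$\sum_{j\ge1}4r_j\lambda(\mathbb EN_j+1)\le10\lambda.$$

For an announced row $k$, let $\Delta_k$ be its squared coupling error in list $0$. This is $\mathcal F_{t_k}$-measurable. By optional stopping, level $0$ contributes at most
$$\mathbb E\sum_{k\text{ announced}}l_k(d)\Delta_k=\mathbb E\sum_{k\text{ announced}}s_k(t_k)\Delta_k.\tag{9}$$
Given $\Pi$, let $\omega_r=\Pi_r/u$ on the entries of $\Pi$, and $\omega_r=2/u$ afterwards. These weights are non-increasing and $\omega_1\le2$. They dominate the weights in (9), because $s_k(t_k)\le2/u$ when $t_k\ge1$. Lemma 4 therefore bounds (9) by
$$4H(\Pi)+2\lambda\Big(2+\frac{2(\mathbb EN_0+1)}u\Big)\le8u+10\lambda.$$
Altogether, $\mathbb E\|Y-Z\|^2\le28u$.

*Step 4: the coupled sum.* Define
$$X=\max_{\theta\in A}\ \sup_{j\ge0}\ \max_{0\le R\le d}\Big[\sum_{r\le R}\big(\langle z_{j,r},\theta\rangle^2-2\big)-4j\Big]\ge0.$$
Since $\mathbb E\exp(\langle z_{j,r},\theta\rangle^2/4)\le\sqrt2<e^{1/2}$, the supermartingale maximal inequality and a union bound give $\mathbb P(X>4x)\le2e^{u-x}$. Hence $\mathbb EX\le8u$.

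Write $Z=Z'+Z''$, where $Z'$ collects the steps of level $0$. Then $Z'=\sum_{r\le N_0}a_rz_{0,r}$, and orthogonality of martingale differences gives $\mathbb E\sum_ra_r^2\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb Eh_A(Z')\le\sqrt{\mathbb E(2N_0+X)}\le\sqrt{10u}.$$

For $\theta\in A$, the quadratic variation $Q_\theta$ of the martingale sum $\langle Z'',\theta\rangle$ satisfies
$$Q_\theta\le\sum_{j\ge1}2r_j(2N_j+X+4j)\le16+2X/u.$$
Also $\mathbb E\exp(\sqrt u\langle Z'',\theta\rangle-uQ_\theta/2)\le1$. Summing over $A$ and applying Jensen's inequality gives
$$\mathbb Eh_A(Z'')\le\sqrt u+\frac{\sqrt u}2\,\mathbb E\max_\theta Q_\theta\le17\sqrt u.$$
The inequality $h_A(Y)\le\|Y-Z\|+h_A(Z')+h_A(Z'')$ completes the proof. □

**Lemma 6:** Every bounded $B\subset\mathbb R^{d'}$ satisfies
$$\mathbb E\kappa(GB)\le C\big(w(B)+\operatorname{diam}(B)\sqrt{\log2d}\big).$$

*Proof:* Translate so that $0\in B$. For $u_0\ge2$, put $u_\ell=2^\ell u_0$. We claim that there are subsets $A_\ell\ni0$ of the unit ball, with $|A_\ell|\le e^{u_\ell}$, such that
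$$B\subset C\big(w(B)+\operatorname{diam}(B)\sqrt{u_0}\big)\,\overline{\operatorname{conv}}\,F,\qquad F=\bigcup_{\ell\ge0}u_\ell^{-1/2}A_\ell.\tag{10}$$
Choose $i$ with $2^{i+1}\le u_0<2^{i+2}$. Let $\pi_jx$ be a nearest point to $x$ in the $j$th set of Fact 2, and expand
$$x=\pi_ix+\sum_{\ell\ge1}(\pi_{i+\ell}x-\pi_{i+\ell-1}x).$$
Term $\ell$ takes at most $2^{u_\ell}$ values. Let $A_\ell$ consist of $0$ and the normalised non-zero values. The lengths of the terms, weighted by $\sqrt{u_\ell}$, sum to at most $\operatorname{diam}(B)\sqrt{u_0}+Cw(B)$. This proves (10).

Take $u_0=\lambda$. It remains to show that $\mathbb E\kappa(GF)\le C$. Let $\chi(y)$ be the vector $y$ with its coordinates clipped to $[-2\sqrt\lambda,2\sqrt\lambda]$. For $\|\theta\|\le1$,
$$\mathbb E\exp\big(\|G\theta-\chi(G\theta)\|^2/4\big)\le(1+\sqrt2e^{-\lambda})^d\le2.$$
Put
$$\rho=\sup_\ell\max_{\theta\in A_\ell}u_\ell^{-1/2}\|G\theta-\chi(G\theta)\|.$$
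Then $\mathbb P(\rho^2>4+4x)\le2\sum_\ell e^{-xu_\ell}$, so $\mathbb E\rho\le C$.

The clipped and unclipped sets differ by at most $\rho$ in Hausdorff distance. Applying (6) to the sets $u_\ell^{-1/2}\chi(GA_\ell)$ gives
$$\kappa(GF)\le2\rho+\sup_\ell u_\ell^{-1/2}\kappa(GA_\ell)+2\sum_\ell\sqrt{\lambda/u_\ell}.$$
Each $\kappa(GA_\ell)$ is a $1$-Lipschitz function of $G$ in the Frobenius norm. By Lemma 5 and Fact 1, the expected supremum is at most $C+\sum_\ell u_\ell^{-1/2}$. Both series are geometric, which proves the lemma. □

**Proof of Theorem 1:** By (3), every $U$ satisfies $\kappa(UK)\ge w(K)/(3\sqrt d)$. Lemma 2 then gives the first assertion.

For the second, take a square Gaussian matrix with polar decomposition $G=UP$. The factor $U$ is Haar-distributed and independent of $P$, and $\mathbb EP=\mu I$ by symmetry. We have $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4\le3d^3$. Hölder's inequality therefore gives
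$$\mathbb E[G\mid U]=\mu U,\qquad\mu\ge\sqrt{d/3}.\tag{11}$$
By Jensen's inequality and Lemma 6,
$$\mathbb E\kappa(UK)\le CD\sqrt{(\delta+\log2d)/d}.$$
With a larger constant, Markov's inequality gives the same bound for $\kappa(UK)$ with probability at least $0.95$.

Let $\theta$ be a unit vector along a diameter of $K$. Then
$$\kappa(UK)\ge V_1(UK)/3\ge D\|U\theta\|_\infty/6.$$
The vector $U\theta$ is distributed as $g/\|g\|$, so $\|U\theta\|_\infty\ge c\sqrt{\log(2d)/d}$ with probability at least $0.95$. Combine the two lower bounds on $\kappa(UK)$ and apply Lemma 2. □

**Proof of Theorem 2:** We build a basis in which the longest directions of $K$ meet only a few distinct rows. Assume $0\in K$, and apply (10) with $u_0=\max\{2,\delta\}$. This gives $K\subset Cw(K)\,\overline{\operatorname{conv}}\,F$.

Let $n_j$ be the least power of two that is at least $2e^{u_j}$. Let $m$ be the first index with $n_m\ge d/2$, and reset $n_m=d$. With $n_{-1}=0$, for $0\le j\le m$ we have
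$$n_j-n_{j-1}\ge n_j/2,\qquad n_j\le8e^{u_j},\qquad m+1\le C\log(2+\delta^{-1}\log d).$$
Choose an orthogonal decomposition $\mathbb R^d=H_0\oplus\dots\oplus H_m$ with $\dim H_j=n_j-n_{j-1}$ and $A_\ell\subset H_0\oplus\dots\oplus H_\ell$ for $\ell<m$. This is possible because $\sum_{\ell\le j}|A_\ell|\le n_j$ for $j<m$.

Let $A_{\ell,j}$ consist of $0$ and the normalised non-zero projections of $A_\ell$ onto $H_j$. Put $F_j=\bigcup_{\ell\ge j}u_\ell^{-1/2}A_{\ell,j}$. Then $w(F_j)\le C$ by (1), and $\operatorname{diam}(F_j)\le2u_j^{-1/2}$. For a standard Gaussian map $G_j:H_j\to\mathbb R^{n_j}$, Lemma 6 gives $\mathbb E\kappa(G_jF_j)\le C$.

By repeated halving, choose nested partitions of $\{1,\dots,d\}$ such that partition $j$ has $n_j$ cells, each of size at least $d/(2n_j)$. The last partition consists of singletons. Let $J_j:\mathbb R^{n_j}\to\mathbb R^d$ be the isometry whose columns are the normalised indicators of the cells. Each $J_j^{\mathsf T}e_k$ is a multiple of a basis vector, of length at most $\sqrt{2n_j/d}$. By (2),
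$$\mathbb E\kappa(J_jG_jF_j)\le C\sqrt{n_j/d}.$$

Let $H_j'$ be the orthogonal complement of the range of $J_{j-1}$ in the range of $J_j$, where $J_{-1}=0$. The component of $J_jG_j$ in $H_j'$ is a square standard Gaussian map, and the remaining component is independent and centred. By (11) and Jensen's inequality, there is an isometry $U_j:H_j\to H_j'$ with $\kappa(U_jF_j)\le C/\sqrt d$.

The direct sum $U=\bigoplus_jU_j$ is orthogonal. Every point of $F$ has the form $\sum_ja_jx_j$ with $x_j\in F_j$, $a_j\ge0$ and $\sum_ja_j^2\le1$. Hence $h_{UF}^2\le\sum_jh_{U_jF_j}^2$. The last assertion of Lemma 3 gives
$$\kappa(UK)\le Cw(K)\sqrt{(m+1)/d},$$
and Lemma 2 finishes the proof. □

**Proof of Theorem 3:** Let $r$ be a large integer, and put
$$m=4^r,\qquad N_1=2^{4m},\qquad N_{\ell+1}=N_\ell^{10}.$$
Take the largest $r$ with $\sum_{\ell\le m}N_\ell\le d$. Then $r\ge c\log\log\log d$. We construct $K$ before the basis is chosen. We then show that in every basis, $K$ realises all sign patterns on some $r$ coordinates with margin $c/\sqrt d$.

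*Step 1: a small set of test vectors.* Fix $N=N_\ell$ and put $b=\lceil N^{1/8}\rceil$. Call an array $(y_{ij})_{i\le r,j\le b}$ in $\mathbb R^N$ *separated* if
$$\|y_{ij}\|^2\le rN,\qquad\|y_{ij}-y_{ij'}\|^2\ge N/2\quad(j\ne j').$$
We claim that there is a set $A_\ell$ of at most $N^3$ vectors, each of norm at most $2\sqrt N$, such that every separated array admits $\xi\in A_\ell$ with
$$\min_i\max_j\langle y_{ij},\xi\rangle\ge c_0\sqrt{N\log N}.\tag{12}$$
Here $c_0>0$ is universal.

Fix a separated array and let $\xi$ be standard Gaussian. By Fact 1, each maximum in (12) has mean at least $4c_0\sqrt{N\log N}$, for a suitable $c_0$, and variance at most $rN$. Since $\log N\ge4^r$, Chebyshev's inequality shows that all $r$ maxima exceed $2c_0\sqrt{N\log N}$ with probability at least $3/4$. With probability at least $1/2$, we also have $\|\xi\|\le2\sqrt N$.

In the metric $\max_{ij}\|y_{ij}-y_{ij}'\|$, the separated arrays have a $1$-net, itself made of separated arrays, of size at most $(1+2\sqrt{rN})^{Nrb}\le e^{N^2}$. Since $e^{N^2}2^{-N^3}<1$, some sample of $N^3$ Gaussian vectors contains a successful vector for every array in the net. Keep those of norm at most $2\sqrt N$. Passing from the net to an arbitrary separated array changes each inner product by at most $2\sqrt N\le c_0\sqrt{N\log N}$. This proves the claim.

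*Step 2: the constraint set.* Place the spaces $\mathbb R^{N_\ell}$ as orthogonal blocks in $\mathbb R^d$. Let $K$ be the convex hull of $\pm e_1$ and, for each $\ell\le m$, the following two subsets of block $\ell$:

- the centred ball of radius $N_\ell^{-1/2}$;
- the set $(N_\ell\log N_\ell)^{-1/2}A_\ell$.

Each piece has Gaussian width at most $2\sqrt6$, and their radii have a bounded sum. By (1), $w(K)\le C$. Also $D=2$, so $\delta\le C$.

*Step 3: rows that are active in many blocks.* Fix any orthogonal $U$ and put $B=\sqrt d\,UK$. By Lemma 2, it suffices to prove $\kappa(B)\ge c\sqrt r$. We may therefore assume $\kappa(B)\le\sqrt r/3$.

Let $a_k^\ell$ be the component in block $\ell$ of row $k$ of $\sqrt d\,U$. Under the uniform measure on $k$, its second-moment matrix is the identity. The ball in block $\ell$, together with (3), gives
$$\|a_k^\ell\|^2\le N_\ell V_1(B)^2\le rN_\ell.$$
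Call row $k$ *active* in block $\ell$ if $\|a_k^\ell\|^2\ge N_\ell/2$. The mean squared norm is $N_\ell$, so at least a fraction $1/(2r)$ of the rows are active in each block. Consequently, at least a fraction $1/(4r)$ of the rows are active in at least $m/(4r)\ge2^r$ blocks.

There are only $2^m$ activity patterns. Hence there is a set $I$ of rows, of measure at least $2^{-m}/(4r)\ge N_1^{-1/2}$, whose members are all active in the same $2^r$ blocks. Assign a different sign pattern $s\in\{-1,1\}^r$ to each of these blocks.

*Step 4: realising the patterns.* Start with $I_1=\dots=I_r=I$ and process the selected blocks in increasing order. We maintain that each $I_i$ has measure at least $N_\ell^{-1/2}$ before block $\ell$ is processed.

Let $N=N_\ell$, and let $s$ be the pattern of this block. For independent uniform $k,k'\in I_i$, the second-moment matrix of $a_k^\ell$ is at most $N^{1/2}$ times the identity. Therefore $\mathbb E\langle a_k^\ell,a_{k'}^\ell\rangle^2\le rN^{3/2}$. Both rows are active, so
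$$\mathbb P\big(\|a_k^\ell-a_{k'}^\ell\|^2<N/2\big)\le\mathbb P\big(\langle a_k^\ell,a_{k'}^\ell\rangle>N/4\big)\le16rN^{-1/2}.$$

Draw $b=\lceil N^{1/8}\rceil$ independent rows $k_{ij}$ from each $I_i$. The array $(s_ia^\ell_{k_{ij}})$ is separated with probability at least $1-16r^2b^2N^{-1/2}\ge1/2$. By Step 1, some fixed $\xi\in A_\ell$ satisfies (12) for this array with probability at least $1/(2N^3)$.

A union bound over $j$ shows that, for each $i$, a fraction at least $1/(2bN^3)\ge N^{-4}$ of the rows $k\in I_i$ satisfy
$$s_i\langle a_k^\ell,\xi\rangle\ge c_0\sqrt{N\log N}.$$
Keep only these rows in $I_i$, and put $x_s=\xi/\sqrt{N\log N}\in K$. The new measures are at least $N^{-5}=N_{\ell+1}^{-1/2}$, as required.

At the end, choose $k_i\in I_i$ for each $i$. Then $s_i(\sqrt d\,Ux_s)_{k_i}\ge c_0$ for every $i$ and every pattern $s$. The fixed strategy $k_1,\dots,k_r$ gives $V_r(B)\ge c_0r$. By (3), $\kappa(B)\ge c_0\sqrt r/3$. □

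## 6 Examples

We illustrate the results under Assumptions 1–4.

*Nuclear-norm ball.* Let $K$ be the unit nuclear-norm ball of $m\times m$ matrices, a standard Frank-Wolfe domain. Here $d=m^2$ and $\delta\asymp m$. The set contains a coordinate segment of length $2$, so $\kappa(K)\asymp1$. Sampling matrix entries therefore has minimax regret of order
$$L\sqrt{T(\tau+m^2/q)}.$$
After one typical rotation of $\mathbb R^{m^2}$, the order becomes
$$L\sqrt{T(\tau+m/q)},$$
and no basis improves on it. On a complete graph, the required number of partial derivatives falls from order $m^2$ to order $m$.

*Other balls.* For the $\ell_1$ ball, $\delta\asymp\log2d$, and the requirement falls from order $d$ to the optimal order $\log 2d$. For the Euclidean ball and the cube, $\delta\asymp d$, so no basis helps by more than a constant factor.

*Interior optima.* The analysis in [2] assumes an interior optimum, which does not remove our lower bounds. Translate $K$ so that $0$ is in its relative interior. Replace each linear loss $f$ in Lemma 2 by
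$$\big(f+2L\operatorname{dist}(\cdot,K/2)\big)/3.$$
The added term is known to the agents, is non-negative, and forces every minimiser of every partial sum into $K/2$. The lower bounds decrease by a factor of at most $6$.

## 7 Conclusion

For convex Lipschitz losses, an adaptive adversary and sufficiently long horizons, a random fixed basis makes the sampling requirement of order $\delta+\log d$. This is the best possible order over all bases whenever $\delta\ge\log d$. For smaller $\delta$, the Gaussian width alone does not determine the optimum. The worst-case ratio between the best requirement and $\delta$ lies between $c\log\log\log d$ and $C\log\log d$, and we leave its exact order open.

These results count a derivative along any basis vector as one unit. They do not account for the arithmetic cost of working in a dense basis or of evaluating the potential in Algorithm 1.
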